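# Linear contextual bandits with paid observations and drifting contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear contextual bandits with paid observations, the learner may buy feedback on any set of arms at cost $c$ per arm. We ask whether observations bought in the same round are worth more than observations bought in different rounds. They are, once the context distribution drifts. Let the losses be adversarial and exactly linear, and let the context distributions deviate by $\varepsilon$ from a known reference. For fixed $c>0$ and long horizons, the minimax regret with at most one purchase per round is
$$(cKd)^{1/3}T^{2/3}+\varepsilon T+\min\big\{\varepsilon\sqrt d\,T,\ (cK^2d\varepsilon^2)^{1/5}T^{4/5}\big\},$$
up to powers of $\log K$. With two purchases per round the last term disappears, and the learner need not know $\varepsilon$. Only $O(T^{1/3})$ rounds require a second purchase. Buying all arms together removes the term at every horizon. We prove matching lower bounds in all three cases.

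## 1 Introduction

A learner who pays for feedback must decide what to buy as well as what to play. Baudry, Boyer and Rebeschini (2025) study this problem with $K$ arms and losses that are linear in a $d$-dimensional context. For contexts drawn i.i.d. from a known distribution, they obtain adversarial regret of order $(cKd\log K)^{1/3}T^{2/3}$, together with logarithmic stochastic regret.

Their model contains a choice that their analysis does not use. A recommender can ask ten users about one item each, or one user about ten items, for the same price. With i.i.d. contexts, the variance of an importance-weighted estimate depends only on how often its own arm is bought, and both designs give the same leading rate.

The i.i.d. assumption is delicate when losses change over time. An event that changes what users like may also change which users arrive. The losses are then correlated with the contexts, and importance weighting is biased. For a drift of size $\varepsilon$, the direct bound on the resulting regret is $\varepsilon\sqrt{\min\{K,d\}}\,T$. We show that whether this amplification can be avoided depends on how the purchases are grouped.

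**Outline and contributions.** Section 2 defines the model. Section 3 gives one algorithmic template with three instantiations, and Section 4 states their guarantees.

- `Bundle` buys all arms or none. Drift adds only $10\varepsilon T$ to its regret, at every horizon and without knowledge of $\varepsilon$ (Theorem 4.1).
- `Pair` buys at most two arms per round, and achieves the same order once $T$ exceeds a polynomial threshold (Theorem 4.2).
- `Single` buys at most one arm per round, and pays an additional term with a $T^{4/5}$ phase (Theorem 4.3).

Theorem 4.4 shows that all three rates are optimal up to powers of $\log K$. Its single-purchase bound also applies to ordinary bandit feedback. Section 5 compares the results, and the appendices contain complete proofs.

### 1.1 Detailed literature review

**Adversarial linear contextual bandits.** Neu and Olkhovskaya (2020) introduced the problem with a known context distribution. Liu et al. (2023) and van Erven et al. (2025) allow this distribution to be unknown, but keep it fixed. Buyukkalayci et al. (2026) allow Markovian contexts, but keep the parameter fixed.

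Smoothed online learning (Haghtalab et al., 2021; Block et al., 2022) lets both vary and works with a cover of the policy class. Linear policies have metric entropy $\widetilde O(Kd)$, so that route gives $\widetilde O((cK^2d)^{1/3}T^{2/3}+\varepsilon T)$ here. We know of no earlier tight bound for adversarial linear losses under context drift.

**Paid observations.** The feedback model is due to Seldin et al. (2014), and Tsuchiya and Ito (2024) give best-of-both-worlds guarantees for it. Tucker et al. (2023) only allow the played arm to be bought. Buying everything or nothing is the design of label-efficient prediction (Cesa-Bianchi et al., 2005). A second observation is known to help as a baseline to subtract (Agarwal et al., 2010; Thune and Seldin, 2018). `Pair` instead multiplies the two observations, to learn in which directions the bias can lie.

**Misspecification.** An $\varepsilon\sqrt d\,T$ term also appears when losses are only approximately linear (Lattimore et al., 2020; Neu and Olkhovskaya, 2020). Amortila et al. (2024) avoid a related amplification in regression. Our lower bound borrows the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020). Its new step is to produce the required nonlinear means from exactly linear losses.

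**Tools.** The aggregation rule is the iProd rule of Koolen and van Erven (2015), built on Prod (Cesa-Bianchi et al., 2007). Comparing with a shifted Gaussian prior is standard in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The experts of `Bundle` reweight samples at random, as in online bagging (Oza and Russell, 2001). The link between second moments and sensitivity to small changes of distribution is classical; see Kitamura et al. (2013).

## 2 Problem Definition

**Interaction protocol.** The learner knows $T$, $K\ge2$, $c\ge0$, and a reference distribution $\mathcal D$ with finite support $\mathcal X\subset\mathbb R^d$. An oblivious adversary fixes parameters $\theta_t=(\theta_{t,a})_{a\in[K]}\in\mathbb R^{Kd}$ and distributions $\mathcal D_t$, neither of which is revealed. The mean losses are $\ell_t(x,a)=\langle x,\theta_{t,a}\rangle\in[-1,1]$.

In round $t$, a context $X_t\sim\mathcal D_t$ is drawn independently of the past. The learner sees it, plays $A_t$, and chooses $O_t\subseteq[K]$. It pays $c|O_t|$ and observes $Y_t(a)$ for $a\in O_t$. Given the past and $X_t$, the vector $Y_t\in[-1,1]^K$ has mean $\ell_t(X_t,\cdot)$ and is independent of the learner's current randomization. We write $\mathbb E_t$ for expectation given everything before round $t$.

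**Assumptions.** Write $\mathcal D_t(x)=(1+w_t(x))\mathcal D(x)$ and $\varepsilon_t^2=\mathbb E_{\mathcal D}[w_t(X)^2]=\chi^2(\mathcal D_t\Vert\mathcal D)$. For $\varepsilon\in[0,1/2]$, the *drift is at most $\varepsilon$* if
$$\max_{t,x}|w_t(x)|\le\tfrac12\qquad\text{and}\qquad\sum_{t=1}^T\varepsilon_t^2\le\varepsilon^2T.$$
In particular $\sum_t\varepsilon_t\le\varepsilon T$.

We assume $\Sigma=\mathbb E_{\mathcal D}[XX^\top]\succ0$ and set $B_\star=\max_{x\in\mathcal X}x^\top\Sigma^{-1}x\ge d$. For the upper bounds we change coordinates so that $\Sigma=I$. Then $\mathbb E_{\mathcal D}\|X\|^2=d$, $\|x\|^2\le B_\star$ and $\|\theta_{t,a}\|\le1$.

**Regret.** The learner competes with all policies:
$$R_T=\max_{\pi:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))+c|O_t|\big).$$
For $\varepsilon=0$ this is the regret of Baudry et al. (2025). Let $\mathfrak R_b=\sup_{\mathcal D}\inf\sup R_T$, where the infimum is over learners with $|O_t|\le b$ in every round, and the inner supremum is over environments with drift at most $\varepsilon$.

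The rates involve two functions of the dimension:
$$\Phi_b(d)=(cKd)^{1/3}T^{2/3}+\sqrt{KdT/b},$$
$$\Psi(d)=\min\Big\{\varepsilon\sqrt d\,T,\ (cK^2d\varepsilon^2)^{1/5}T^{4/5}+(K^2d\varepsilon^2)^{1/4}T^{3/4}\Big\}.$$
We write $D=d\log K$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3 Algorithms

### 3.1 Shared template

**Importance weighting.** In each round the learner buys a random *learning set* $S_t\subseteq O_t$. This set is independent of the past and of $(X_t,Y_t)$, and contains each arm with probability $p$. Define
$$\widehat\theta_{t,a}=p^{-1}\mathbf 1\{a\in S_t\}\,Y_t(a)X_t,\qquad \beta_{t,a}=\mathbb E_{\mathcal D}[w_t(X)\ell_t(X,a)X].$$
From $\Sigma=I$, Cauchy–Schwarz and $\mathcal D_t\le\frac32\mathcal D$, we get
$$\mathbb E_t\widehat\theta_t=\theta_t+\beta_t,\qquad\|\beta_{t,a}\|\le\varepsilon_t,\qquad\mathbb E_t\langle x,\widehat\theta_{t,a}\rangle^2\le\tfrac{3}{2p}\|x\|^2.\tag{1}$$

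**Perturbed experts.** The learner does not estimate the bias $\beta_t$. It keeps one expert for each possible sequence of corrections. Let $U_t$ be a matrix known at the end of round $t$. The expert indexed by $g=(g_1,\dots,g_T)$ uses
$$\widetilde\theta^{\,g}_t=\widehat\theta_t+U_tg_t,\qquad q_t^g(a\mid x)\propto\exp\Big(-\sum_{s<t}\operatorname{clip}\big(\eta\langle x,\widetilde\theta^{\,g}_{s,a}\rangle\big)\Big).$$
Here $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\eta=\sqrt{\log K/(vdT)}$ for a variance parameter $v$.

**Aggregation.** Let $\mathbf E$ denote integration over a prior in which $g$ is standard Gaussian and an independent index $k\ge0$ has probability $2^{-k-1}$. Put $\lambda_k=\min\{2^k/\sqrt{pT},1/4\}$. The learner draws $A_t$ from $q_t(\cdot\mid X_t)$, where
$$q_t=\frac{\mathbf E[\lambda_kW_{t-1}^{g,k}q_t^g]}{\mathbf E[\lambda_kW_{t-1}^{g,k}]},\qquad W_t^{g,k}=\prod_{s\le t}(1+\lambda_kr_s^g),$$
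$$r_t^g=\sum_{a\in S_t}\big(q_t(a\mid X_t)-q_t^g(a\mid X_t)\big)Y_t(a).$$

The three algorithms differ in their purchases and in the matrices $U_t$. All use the base rate $p_1=(D/(c^2K^2T))^{1/3}$, read as $+\infty$ when $c=0$.

### 3.2 Buying all arms together (`Bundle`)

Set $p=\min\{1,p_1\}$ and $v=3/p$. With probability $p$ take $O_t=S_t=[K]$, and otherwise buy nothing. Each $g_t$ is a scalar, and $U_t$ is the column $\widehat\theta_t$. An expert thus multiplies the whole estimate of round $t$ by $1+g_t$.

### 3.3 Buying at most two arms (`Pair`)

Set $p=p_1$, $v=8/p$, $\tau=\lfloor1/(\eta d)\rfloor$ and $\nu=K^4B_\star^2/\tau$. Each round is of one of three kinds.

- With probability $Kp$, the set $O_t=S_t$ consists of one uniformly random arm.
- With probability $\nu$, the round is a *probe*. Then $S_t=\emptyset$, and the learner buys two independent uniform arms $a_t,a_t'$.
- Otherwise nothing is bought.

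Split time into consecutive blocks $I_1,\dots,I_J$ of length $\tau$, the last possibly shorter. At the end of a complete block $I_j$, form
$$\widetilde V_j=\frac{K^2}{\nu\tau}\sum_{\text{probes }t\in I_j}Y_t(a_t)Y_t(a_t')\,(e_{a_t}e_{a'_t}^\top)\otimes(X_tX_t^\top).$$
Let $\mathcal C$ be the closed convex set of symmetric positive semidefinite $Kd\times Kd$ matrices whose $K$ diagonal blocks are all $\preceq\frac32I$. Let $\widehat V_j$ be the Frobenius projection of $\widetilde V_j$ onto $\mathcal C$. Use $U_t=0$ on $I_1$, and $U_t=p^{-1/2}(\widehat V_j+I)^{1/2}$ on $I_{j+1}$.

### 3.4 Buying at most one arm (`Single`)

With probability $Kp$, the set $O_t=S_t$ consists of one uniformly random arm, and otherwise it is empty. Take $U_t=\sigma I$ and $v=2/p+\sigma^2$.

If the first term attains the minimum in $\Psi(D)$, set $\sigma=0$ and $p=\min\{1/K,p_1\}$. Otherwise set
$$p_2=\Big(\frac{D\varepsilon^2}{c^4K^3T}\Big)^{1/5},\qquad p=\min\Big\{\frac1K,\max\{p_1,p_2\}\Big\},\qquad\sigma^2=\varepsilon\sqrt{\frac{KT}{pD}}.$$

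## 4 Regret Analysis

### 4.1 Guarantees with simultaneous purchases

**Theorem 4.1 (Main guarantee for `Bundle`).** For every $c\ge0$, every $T\ge1$ and every environment with drift at most $\varepsilon$,
$$R_T\le16\,(cKd\log K)^{1/3}T^{2/3}+15\sqrt{dT\log K}+10\,\varepsilon T.$$

The algorithm does not use $\varepsilon$. At $\varepsilon=0$, this is the adversarial rate of `Agg-SPB` (Baudry et al., 2025) without its dependence on $B_\star$.

*Proof sketch.* Multiplying an estimate by $\mathcal D(X_t)/\mathcal D_t(X_t)$ would remove its bias. This ratio is unknown, but it is one number for the whole bundle. Shifting the prior to the correct ratios costs relative entropy $\varepsilon^2$ per purchased round, whatever $K$ and $d$ are. Aggregation turns this into regret $O(\varepsilon T)$. See Appendix B.1.

**Theorem 4.2 (Main guarantee for `Pair`).** Let $c>0$, and suppose that
$$1\le\tau\le\frac{T}{KB_\star\log K}\qquad\text{and}\qquad\nu\le Kp\le\frac12.\tag{2}$$
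Then, in every environment with drift at most $\varepsilon$,
$$R_T\le35\,(cKd\log K)^{1/3}T^{2/3}+20\,\varepsilon T.$$

As functions of $T$, the parameters $\tau,\nu,p$ have orders $T^{2/3},T^{-2/3},T^{-1/3}$. Condition (2) therefore holds once $T$ exceeds a polynomial in $K,B_\star,c,1/c$. Neither this threshold nor the algorithm depends on $\varepsilon$. The expected number of probes is $\nu T=O(T^{1/3})$, a vanishing fraction of all purchases.

*Proof sketch.* The average bias over a block lies in an ellipsoid of radius $O(\varepsilon)$, shaped by the second moments of $(Y_t(a)X_t)_a$. Each of these moments involves at most two arms, and constant accuracy suffices. A prior with the estimated shape corrects the bias one block late. The delay is harmless because the experts move slowly. See Appendix B.2.

### 4.2 Guarantee with single purchases

**Theorem 4.3 (Main guarantee for `Single`).** For every $c\ge0$, every $T\ge1$ and every environment with drift at most $\varepsilon$,
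$$R_T\lesssim\Phi_1(d\log K)+\varepsilon T+\Psi(d\log K).$$

*Proof sketch.* An isotropic prior pays for the bias of each arm separately, which multiplies the relative entropy by $K$. A wider prior lowers this cost but makes the experts noisier. Balancing the two gives $\Psi$. See Appendix B.3.

### 4.3 Lower bounds

**Theorem 4.4.** Let $d'=d/(40\log_2^4K)$. For all $c\ge0$, $K\ge2$, $d,T\ge1$ and $\varepsilon\in[0,1/2]$:

1. $\mathfrak R_b\gtrsim\min\{T,\Phi_b(d)+\varepsilon T\}$ for every $b\in[K]$.
2. $\mathfrak R_1\gtrsim\min\{T,\Psi(d')\}$.

Both bounds hold already for $B_\star\le4Kd$ and $\max_{t,x}|w_t(x)|\le\varepsilon$.

The drift-free term in part 1 follows the reduction of Baudry et al. (2025) to Seldin et al. (2014). Ordinary bandit feedback is a special case of $b=1$ and $c=0$, so part 2 applies to it as well.

*Proof sketch.* We place about $K$ nearly orthogonal contexts in a low-dimensional space and give each its own best arm. Linearity would normally reveal that arm through its small losses at the other contexts. The adversary correlates the drift with zero-mean fluctuations of the parameters so that these small losses cancel exactly on average. With one observation per round, the contexts must then be learned separately. See Appendix C.

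## 5 Discussion and perspectives

### 5.1 Comparison of the guarantees

Fix $c>0$, let $T$ be large, and put $\delta=(cKd/T)^{1/3}$. The table omits constants and powers of $\log K$.

| Purchases per round | Optimal $R_T/T$ | Largest drift that preserves the rate $\delta$ |
|---|---|---|
| One | $\delta+\varepsilon+\min\{\varepsilon\sqrt d,(K\varepsilon^2\delta^3)^{1/5}\}$ | $\delta/\sqrt{\min\{K,d\}}$ |
| Two or more | $\delta+\varepsilon$ | $\delta$ |

At $\varepsilon=\delta$, the direct bias bound exceeds $\delta T$ by a factor $\sqrt{\min\{K,d\}}$, and the policy-cover bound exceeds it by $K^{1/3}$. The best single-purchase learner loses a factor $\min\{\sqrt d,K^{1/5}\}$. A second purchase removes this factor.

### 5.2 How does drift differ from misspecification?

The averaged losses of Appendix C.3 are within $\varepsilon$ of linear. Take them as the true means of a misspecified problem, with i.i.d. contexts and independent feedback across arms. The first case of Lemma C.1 then applies for every $b$, so the $T^{4/5}$ term persists even with full bundles. Theorems 4.1 and 4.2 therefore cannot be obtained by treating drift as arbitrary misspecification.

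Drift is more constrained. It can bias a policy's estimated loss by $A\varepsilon$ only if the corresponding one-round statistic has second moment at least of order $A^2$. That moment does not shrink with $\varepsilon$, and two arms per round suffice to measure it. The contexts alone do not suffice: after averaging over the adversary's randomization, those of Appendix C are exactly i.i.d. from $\mathcal D$.

### 5.3 Perspectives

**Computation.** The guarantees are statistical. Aggregation integrates over a high-dimensional Gaussian prior, and we do not give a polynomial-time implementation.

**Short horizons and stochastic losses.** We have not optimized the threshold (2), and the minimax rate below it remains open for $1<b<K$. We also prove no logarithmic stochastic bound. Combining one with Theorem 4.1 is a natural next step.

## References

- Agarwal, Dekel, Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT.
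- Amortila, Cao, Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Baudry, Boyer, Rebeschini (2025). Linear contextual bandits with paid observations. arXiv:2510.07424.
- Block, Dagan, Golowich, Rakhlin (2022). Smoothed online learning is as easy as statistical learning. COLT.
- Buyukkalayci, Hanna, Fragouli (2026). Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530.
- Cesa-Bianchi, Lugosi, Stoltz (2005). Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. Machine Learning.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
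- van Erven, Mayo, Olkhovskaya, Wei (2025). An improved algorithm for adversarial linear contextual bandits via reduction. arXiv:2508.11931.
- Haghtalab, Roughgarden, Shetty (2021). Smoothed analysis with adaptive adversaries. FOCS.
- Kitamura, Otsu, Evdokimov (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. Econometrica.
- Koolen, van Erven (2015). Second-order quantile methods for experts and combinatorial games. COLT.
- Langford, Shawe-Taylor (2002). PAC-Bayes and margins. NeurIPS.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Liu, Wei, Zimmert (2023). Bypassing the simulator: near-optimal adversarial linear contextual bandits. NeurIPS.
- Neu, Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. COLT.
- Oza, Russell (2001). Online bagging and boosting. AISTATS.
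- Seldin, Bartlett, Crammer, Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. ICML.
- Thune, Seldin (2018). Adaptation to easy data in prediction with limited advice. NeurIPS.
- Tsuchiya, Ito (2024). A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS.
- Tucker, Biddulph, Wang, Joachims (2023). Bandits with costly reward observations. UAI.

## Appendix A. Regret decomposition

The analysis compares the learner with one random expert. Let $h_t$ be a shift determined by the environment's sequence and the interaction up to the end of round $t$. Let $\gamma=(\gamma_t)_t$ be standard Gaussian and independent of the interaction. Write $q_t^\circ,\widetilde\theta_t,r_t$ for the quantities of the expert $g=h+\gamma$.

From now on $\mathbb E_t$ also conditions on $\gamma_1,\dots,\gamma_{t-1}$, so $q_t^\circ$ is predictable. Define
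$$H=\tfrac12\sum_t\mathbb E\|h_t\|^2,\qquad\zeta_t=\mathbb E_t\widetilde\theta_t-\theta_t,\qquad\phi(q)=\big(\mathbb E_{\mathcal D}[q(a\mid X)X]\big)_{a\in[K]}.$$
Let $L_t(q)=\mathbb E_{\mathcal D_t}\sum_aq(a\mid X)\ell_t(X,a)$ be the loss of a policy $q$ in round $t$. Its loss under $\mathcal D$ is $\langle\phi(q),\theta_t\rangle$.

**Proposition A.1 (Generic bound).** Suppose that $\mathbb E_t\langle x,\widetilde\theta_{t,a}\rangle^2\le v\|x\|^2$ for all $t,a,x$. Then
$$R_T\le c\,\mathbb E\sum_t|O_t|+8\sqrt{(H+1)T/p}+3\sqrt{vDT}+2\varepsilon T+\mathtt{bias}_T,$$
where $\mathtt{bias}_T=\max_\pi\mathbb E\sum_t\langle\phi(\pi)-\phi(q_t^\circ),\zeta_t\rangle$.

*Proof.* Split $L_t(q_t)-L_t(\pi)$ at $L_t(q_t^\circ)$. Lemma A.2 bounds the sum of the first differences. Since $\mathbb E_{\mathcal D}|w_t|\le\varepsilon_t$,
$$L_t(q_t^\circ)-L_t(\pi)\le2\varepsilon_t+\langle\phi(q_t^\circ)-\phi(\pi),\theta_t\rangle.$$
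Substitute $\theta_t=\mathbb E_t\widetilde\theta_t-\zeta_t$ and apply Lemma A.3. ∎

**Lemma A.2 (Aggregation).** $\mathbb E\sum_t(L_t(q_t)-L_t(q_t^\circ))\le8\sqrt{(H+1)T/p}$.

*Proof.* Since $|r_t^g|\le2$, all weights are positive. The definition of $q_t$ gives $\mathbf E[\lambda_kW_{t-1}^{g,k}r_t^g]=0$, so $\mathbf E W_T^{g,k}=1$ on every trajectory. For fixed $k$, the Gaussian average of $W_T^{g,k}$ is therefore at most $2^{k+1}$.

Given the whole interaction, $h+\gamma$ has law $N(h,I)$, whose relative entropy from $N(0,I)$ is $\|h\|^2/2$. The inequality $\mathbb E_Qf\le\mathrm{KL}(Q\Vert P)+\log\mathbb E_Pe^f$ yields
$$\mathbb E\sum_t\log(1+\lambda_kr_t)\le H+(k+1)\log2.$$
We have $\mathbb E_tr_t=p(L_t(q_t)-L_t(q_t^\circ))$ and $\mathbb E_tr_t^2\le2\mathbb E_t|r_t|\le4p$. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbb E\sum_t(L_t(q_t)-L_t(q_t^\circ))\le\frac{H+(k+1)\log2}{p\lambda_k}+4\lambda_kT.$$

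Put $\lambda=\sqrt{(H+1)/(pT)}$, so the claimed bound is $8\lambda T$. If $\lambda>1/4$, it exceeds the trivial bound $2T$. Otherwise choose $k$ with $2^k\le\sqrt{H+1}<2^{k+1}$. Then $\lambda/2<\lambda_k\le\lambda$ and $(k+1)\log2\le H+1$, so the right side is at most $8\lambda T$. ∎

**Lemma A.3 (Regret of the comparison expert).** Under the hypothesis of Proposition A.1, every policy $\pi$ satisfies
$$\mathbb E\sum_t\langle\phi(q_t^\circ)-\phi(\pi),\widetilde\theta_t\rangle\le3\sqrt{vDT}.$$

*Proof.* Fix $x$, and put $y_{t,a}=\eta\langle x,\widetilde\theta_{t,a}\rangle$ and $z_{t,a}=\operatorname{clip}(y_{t,a})$. Since $e^{-z}\le1-z+z^2$ on $[-1,1]$, the usual exponential-weights calculation (Auer et al., 2002) gives
$$\sum_t\Big(\sum_aq_t^\circ(a\mid x)z_{t,a}-z_{t,\pi(x)}\Big)\le\log K+\sum_{t,a}q_t^\circ(a\mid x)z_{t,a}^2.$$
Now $z_{t,a}^2\le y_{t,a}^2$ and $|y_{t,a}-z_{t,a}|\le y_{t,a}^2/4$. With $y$ in place of $z$, the left side therefore has expectation at most $\log K+\frac32\eta^2vT\|x\|^2$. Divide by $\eta$ and average over $x\sim\mathcal D$. The result is $\log K/\eta+\frac32\eta vdT=\frac52\sqrt{vDT}$. ∎

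## Appendix B. Analysis of the three algorithms

Let $\rho_t=1/(1+w_t(X_t))$ and $Z_t=(Y_t(a)X_t)_{a\in[K]}$. A change of measure gives
$$\mathbb E_t[\rho_tZ_t]=\theta_t,\qquad\mathbb E_t[(1-\rho_t)Z_t]=\beta_t,\qquad\mathbb E_t(1-\rho_t)^2=\mathbb E_{\mathcal D}\frac{w_t^2}{1+w_t}\le2\varepsilon_t^2.\tag{3}$$
For policies $q,q'$ and $u\in\mathbb R^{Kd}$, we also use
$$|\langle\phi(q)-\phi(q'),u\rangle|\le\max_a\|u_a\|\ \mathbb E_{\mathcal D}\big[\|X\|\,\|q(\cdot\mid X)-q'(\cdot\mid X)\|_1\big]\le2\sqrt d\max_a\|u_a\|.\tag{4}$$
Finally, put $\mathcal E=(cKD)^{1/3}T^{2/3}$. For $c>0$ we have $cKp_1T=\sqrt{DT/p_1}=\mathcal E$.

### B.1 Proof of Theorem 4.1

Take $h_t=\mathbf 1\{S_t\ne\emptyset\}(\rho_t-1)$, so that $\widetilde\theta_t=(\rho_t+\gamma_t)\widehat\theta_t$. By (3), $\zeta_t=0$ and $H\le p\varepsilon^2T$. Moreover,
$$\mathbb E_t\langle x,\widetilde\theta_{t,a}\rangle^2\le\frac1p\,\mathbb E_{\mathcal D}\Big[\Big(\frac1{1+w_t}+1+w_t\Big)\langle x,X\rangle^2\Big]\le\frac3p\|x\|^2.$$
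Proposition A.1 and $D\ge\log2$ give
$$R_T\le cKpT+15\sqrt{DT/p}+10\varepsilon T.$$
It remains to use $cKpT\le\mathcal E$ and $\sqrt{DT/p}=\max\{\mathcal E,\sqrt{DT}\}$. ∎

### B.2 Proof of Theorem 4.2

Let $V_t=\mathbb E_t[Z_tZ_t^\top]\in\mathcal C$. For a complete block $I_j$, write $\bar V_j$, $\bar\beta_j$ and $\bar\varepsilon_j^2$ for the averages of $V_t$, $\beta_t$ and $\varepsilon_t^2$. Take $h_t=0$ on $I_1$ and $h_t=-U_t^{-1}\bar\beta_j$ on $I_{j+1}$. With $\bar\beta_0=0$, we have $\zeta_t=\beta_t-\bar\beta_{j-1}$ on $I_j$.

**Second moments.** The conditional mean of $\widetilde\theta_{t,a}$ has norm at most $1+\frac12+\frac12=2$. By (1) and $\widehat V_j\in\mathcal C$, the conditional variance of $\langle x,\widetilde\theta_{t,a}\rangle$ is at most $(\frac3{2p}+\frac5{2p})\|x\|^2$. Thus $v=8/p$ is admissible.

**Relative entropy.** Round $t$ contributes to $\widetilde V_j$ a matrix with conditional mean $V_t/\tau$. Its squared Frobenius norm has conditional mean at most $K^4B_\star^2/(\nu\tau^2)=1/\tau$. Martingale increments are orthogonal, and projection onto $\mathcal C$ does not increase the distance to $\bar V_j\in\mathcal C$. Hence
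$$\mathbb E\|\widehat V_j-\bar V_j\|_F\le1.$$

By (3) and Cauchy–Schwarz, $|\langle u,\beta_t\rangle|\le\sqrt2\,\varepsilon_t(u^\top V_tu)^{1/2}$ for all $u$. Averaging over the block and applying Cauchy–Schwarz again gives
$$\langle u,\bar\beta_j\rangle^2\le2\bar\varepsilon_j^2\,u^\top\bar V_ju\le2\bar\varepsilon_j^2\big(1+\|\widehat V_j-\bar V_j\|_F\big)\,u^\top(\widehat V_j+I)u.$$
This holds pathwise for all $u$, so we may choose $u=(\widehat V_j+I)^{-1}\bar\beta_j$. For $t\in I_{j+1}$ we obtain
$$\mathbb E\|h_t\|^2=p\,\mathbb E\big[\bar\beta_j^\top(\widehat V_j+I)^{-1}\bar\beta_j\big]\le4p\bar\varepsilon_j^2.$$
Therefore $H\le2p\varepsilon^2T$.

**Movement of the expert.** Fix $x$ and $t<t'\le t+2\tau$, and let $z_{s,a}$ be as in Lemma A.3. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so
$$\|q_{t'}^\circ(\cdot\mid x)-q_t^\circ(\cdot\mid x)\|_1\le\max_a\Big|\sum_{s=t}^{t'-1}z_{s,a}\Big|.$$
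We have $|\mathbb E_sz_{s,a}|\le2\eta\|x\|+\eta^2v\|x\|^2/4$. For each arm, the martingale part of the sum has variance at most $2\tau\eta^2v\|x\|^2$. The right side therefore has expectation at most
$$4\tau\eta\|x\|+\tfrac12\tau\eta^2v\|x\|^2+\sqrt{2K\tau\eta^2v}\,\|x\|.$$
Using (4), $\eta^2v=\log K/(dT)$, $\tau\eta d\le1$ and (2), we get
$$\mathbb E|\langle\phi(q_{t'}^\circ)-\phi(q_t^\circ),\beta_t\rangle|\le\varepsilon_t\Big(4\tau\eta d+\frac{\tau\sqrt{B_\star}\log K}{2T}+\sqrt{\frac{2Kd\tau\log K}{T}}\Big)\le6\varepsilon_t.\tag{5}$$

**Delayed cancellation.** For $j\le J-2$, collect the terms of $\mathtt{bias}_T$ that involve $(\beta_t)_{t\in I_j}$. The comparator cancels, and their sum is
$$\frac1\tau\sum_{t\in I_j}\sum_{t'\in I_{j+1}}\langle\phi(q_{t'}^\circ)-\phi(q_t^\circ),\beta_t\rangle.$$
At most $3\tau$ terms remain, and each is at most $\sqrt d$ by (4). With (5),
$$\mathtt{bias}_T\le6\varepsilon T+3\tau\sqrt d\le6\varepsilon T+3/\eta\le6\varepsilon T+13\mathcal E.$$

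**Conclusion.** In Proposition A.1, the purchases cost at most $c(Kp+2\nu)T\le3\mathcal E$. The aggregation term is at most $12\varepsilon T+10\mathcal E$, and $3\sqrt{vDT}\le9\mathcal E$. The total is at most $35\mathcal E+20\varepsilon T$. ∎

### B.3 Proof of Theorem 4.3

If $\sigma=0$, take $h=0$. Then $H=0$ and $\zeta_t=\beta_t$, so (4) gives $\mathtt{bias}_T\le2\varepsilon\sqrt d\,T\lesssim\Psi(D)$. By (1), Proposition A.1 applies, and its other terms are $O(\Phi_1(D)+\varepsilon T)$.

Otherwise take $h_t=-\beta_t/\sigma$. Then $\zeta_t=0$ and $H\le K\varepsilon^2T/(2\sigma^2)$. Adding the variance and the squared mean, and using $p\le1/2$,
$$\mathbb E_t\langle x,\widetilde\theta_{t,a}\rangle^2\le\big(\tfrac3{2p}+\sigma^2+1\big)\|x\|^2\le v\|x\|^2.$$
Proposition A.1 gives
$$R_T\lesssim cKpT+\sqrt{DT/p}+\varepsilon T+\frac{\varepsilon T}{\sigma}\sqrt{K/p}+\sigma\sqrt{DT}.$$
The last two terms both equal $G(p):=(KD\varepsilon^2/p)^{1/4}T^{3/4}$. We have $G(1/K)=(K^2D\varepsilon^2)^{1/4}T^{3/4}$, which settles the case $c=0$. For $c>0$,
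$$cKp_2T=G(p_2)=(cK^2D\varepsilon^2)^{1/5}T^{4/5}.$$
The claim follows from $p\le p_1+p_2$ and $p\ge\min\{1/K,p_i\}$ for $i=1,2$. ∎

## Appendix C. Proof of Theorem 4.4

All constructions share the following form. There are $M$ distinct nonzero *active* contexts, each of mass $1/(2M)$. The remaining mass is uniform on at most $d$ *idle* contexts: the zero vector and a basis of the orthogonal complement of the active span. Thus $\Sigma\succ0$. Since $x^\top\Sigma^{-1}x\le1/\mathcal D(x)$, we have $B_\star\le2\max\{M,d\}$.

Parameters are projected onto the active span, so idle losses are zero. On idle contexts, $w_t$ is minus its average over active contexts, which makes $\mathcal D_t$ a probability distribution. Given the parameters and the context, the $Y_t(a)$ are independent signs with the prescribed means.

The adversary draws a hidden variable once. It then draws $(\theta_t,w_t)$ independently across rounds from a common law with $\mathbb Ew_t(x)=0$ for every $x$. Given the hidden variable, the pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim\mathcal D$ and
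$$\mathbb E[Y_t(a)\mid X_t=x]=\bar\ell(x,a):=\mathbb E[(1+w_t(x))\ell_t(x,a)].$$
The expected losses of the learner, and of any policy depending only on the hidden variable, are those of the stochastic problem with means $\bar\ell$. A lower bound on the average regret in that problem therefore holds for some deterministic sequence $(\theta_t,w_t)_t$.

### C.1 Learning one best arm per context

The next lemma is the usual change-of-measure argument (Auer et al., 2002; Seldin et al., 2014), in the form needed here.

**Lemma C.1.** Let the contexts be i.i.d. from $\mathcal D$. Let the observations be independent signs, with mean $-\Delta\mathbf 1\{a=a^\star(x)\}$ at active contexts and zero at idle ones, where $0<\Delta\le1/2$. Suppose that, given the other values of $a^\star$, each $a^\star(x)$ is uniform on at least $\max\{2,K/2\}$ arms. If
$$\Delta^3\le\frac{cKM}{64T}\qquad\text{or}\qquad\Delta^2\le\frac{KM}{32bT},$$
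then every learner with $|O_t|\le b$ has average regret at least $\Delta T/8$.

*Proof.* Fix an active context $x$ and condition on the other values of $a^\star$. Let $F$ be the set of remaining candidates. Let $P_a$ be the law of the transcript and the learner's random seed when $a^\star(x)=a$. Let $P_0$ be the law when all means at $x$ are zero.

Let $Q_a$ be the fraction of rounds in which the learner would play $a$ if shown $x$. Let $N_a$ count its purchases of $a$ at $x$, and put $N=\sum_aN_a$. Under $P_a$, context $x$ contributes regret
$$\frac{\Delta T}{2M}(1-\mathbb E_aQ_a)+c\,\mathbb E_aN.$$
The chain rule gives $\mathrm{KL}(P_0\Vert P_a)=-\frac12\log(1-\Delta^2)\,\mathbb E_0N_a\le\Delta^2\mathbb E_0N_a$. By the Pinsker and Jensen inequalities,
$$\frac1{|F|}\sum_{a\in F}\mathbb E_aQ_a\le\frac12+\Delta\sqrt{\mathbb E_0N/K}.\tag{6}$$

Put $n_0=K/(64\Delta^2)$. Under the second condition, $\mathbb E_0N\le bT/(2M)\le n_0$. Then (6) is at most $5/8$, and the average contribution of $x$ is at least $\Delta T/(8M)$.

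Under the first condition, let $\alpha$ be the average of $P_a(N>n_0)$ over $F$. If $\alpha\ge1/8$, the purchases at $x$ cost at least $cn_0/8\ge\Delta T/(8M)$. Otherwise, apply (6) to the learner that behaves identically until $N$ would exceed $n_0$, and from then on buys nothing. The two learners agree when $N\le n_0$. For the original learner, the left side of (6) is therefore at most $5/8+\alpha\le3/4$, and the contribution is again at least $\Delta T/(8M)$.

Summing over $x$ proves the lemma. ∎

### C.2 Proof of part 1

**The term $\Phi_b$.** Use no drift, active contexts $e_1,\dots,e_d$, and independent uniform best arms. The means of Lemma C.1 are then linear. Taking the largest admissible $\Delta$ gives regret $\gtrsim\min\{T,\Phi_b(d)\}$.

**The term $\varepsilon T$.** Use $M=8T$ active contexts $x_i=y_ie_1$, with distinct $y_i\in[1/2,1]$. Here $\Sigma_{11}\ge1/8$, so $B_\star\le\max\{8,2d\}$. The hidden variable is a vector of independent uniform signs $s_i$. In each round draw a uniform sign $\xi$ and set
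$$w_t(x_i)=\varepsilon\xi s_i,\qquad\theta_{t,1}=\xi e_1,\qquad\theta_{t,a}=-\xi e_1\quad(a\ge2).$$
Then $\bar\ell(x_i,1)=\varepsilon s_iy_i$, and every other arm has the opposite mean. The best policy has total loss at most $-\varepsilon T/4$.

Feedback at $x_i$ depends on the hidden variable only through $s_i$, and idle feedback does not depend on it. The learner's expected loss at a context not seen before is therefore zero. In each round, a repeated active context has probability at most $T/M=1/8$. The learner's expected total loss is thus at least $-\varepsilon T/8$, and its regret is at least $\varepsilon T/8$. ∎

### C.3 Proof of part 2

If $K\le3$, the weighted AM–GM inequality gives $\Psi(d')\lesssim\Phi_1(d)+\varepsilon T$, and part 1 suffices. Assume $K\ge4$ and $\varepsilon>0$, and set
$$\Delta=\frac14\min\bigg\{1,\ \varepsilon\sqrt{d'},\ \max\Big\{\Big(\frac{cK^2d'\varepsilon^2}{T}\Big)^{1/5},\Big(\frac{K^2d'\varepsilon^2}{T}\Big)^{1/4}\Big\}\bigg\}.$$
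It is enough to prove regret $\gtrsim\Delta T$. By part 1, we may assume $\Delta\ge\varepsilon$.

**Contexts.** Let $m=\lfloor\log_2K\rfloor-1$, so that $K/4<2^m\le K/2$. Put $\mu=\varepsilon/(2m\Delta)\le1/2$ and $d_0=\lceil4\log K/\mu^2\rceil$.

There are unit vectors $u_i\in\mathbb R^{d_0}$, indexed by $i\in\{0,1\}^m$, with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-d_0\mu^2/2}\le2/K^2$, and there are at most $K^2/8$ pairs.

Define
$$x_i=\big(\mathbf 1\{i_k=s\}\,u_i\big)_{k\in[m],\,s\in\{0,1\}}\in\mathbb R^{2md_0}.$$
The following functions are linear in $x_i$:
$$f_j(x_i)=\langle u_i,u_j\rangle,\qquad f_{j,k}(x_i)=\mathbf 1\{i_k\ne j_k\}\langle u_i,u_j\rangle.$$
For $f_j$, put $u_j$ in slots $(1,0)$ and $(1,1)$. For $f_{j,k}$, put it in slot $(k,1-j_k)$. Since $f_{j,k}(x_j)=0$, we have $|f_{j,k}|\le\mu$ at every context.

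The construction uses $2md_0\le40\log_2^4K\cdot\Delta^2/\varepsilon^2$ coordinates. Hence $\lfloor d'\varepsilon^2/\Delta^2\rfloor\ge1$ copies fit on disjoint coordinates of $\mathbb R^d$. Their union is the active set, whose size satisfies
$$\frac{Kd'\varepsilon^2}{8\Delta^2}\le M\le\frac{Kd}2.\tag{7}$$

**Losses and drift.** Independently in each copy, draw a uniform injection $a^\star:\{0,1\}^m\to[K]$. These injections form the hidden variable.

In each round, draw $k$ uniformly from $[m]$, and draw an independent uniform sign $\xi(\omega)$ for each binary string $\omega$ of length $k-1$. Write $i_{<k}$ for the first $k-1$ bits of $i$. In every copy, set
$$w_t(x_i)=\varepsilon\,\xi(i_{<k}),\qquad\ell_t(x_i,a^\star(j))=-\Delta f_j(x_i)+\frac{\xi(j_{<k})}{2\mu}f_{j,k}(x_i).$$
Arms outside the image of $a^\star$ have zero loss on that copy. All losses are linear and bounded in absolute value by $\Delta+1/2\le1$, and $|w_t|\le\varepsilon$.

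**Cancellation.** The signs have mean zero, and $\mathbb E[\xi(i_{<k})\xi(j_{<k})\mid k]=\mathbf 1\{i_{<k}=j_{<k}\}$. Since $\varepsilon/(2\mu m)=\Delta$,
$$\bar\ell(x_i,a^\star(j))=\Delta\langle u_i,u_j\rangle\Big(-1+\sum_{k=1}^m\mathbf 1\{i_{<k}=j_{<k},\ i_k\ne j_k\}\Big)=-\Delta\mathbf 1\{i=j\}.$$
The last equality holds because two distinct strings have exactly one first differing position.

**Conclusion.** A learner with $b=1$ sees at most one sign per round, and the law of a sign is determined by its mean. It therefore faces exactly the experiment of Lemma C.1. This step fails for $b\ge2$, because the shared signs $\xi$ correlate the arms.

Given the other values of the injections, each best arm is uniform on $K-2^m+1>K/2$ candidates. The definition of $\Delta$ ensures that
$$\Delta^5\le\frac{cK^2d'\varepsilon^2}{512\,T}\qquad\text{or}\qquad\Delta^4\le\frac{K^2d'\varepsilon^2}{256\,T}.$$
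By (7), these imply the first and second conditions of Lemma C.1, respectively. The regret is at least $\Delta T/8$. ∎
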